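# Memory Augmented Neural Network Estimators: A Direct Proof of the Performance Bound and Its Time Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Muthirayan and Khargonekar on memory augmented neural networks says that a memory read with gain $\alpha$ divides the peak estimation error by $1+\alpha$, up to a remainder controlled by the approximation error and the read error. Its proof uses an identifiability theorem and the stability theory of two timescale systems. We give a short argument that uses neither. For an irreducible network that is initialized exactly, and a read that is accurate at all initial inputs and along the solution, one identity gives the bound at all times, with an added term proportional to the drift of the weights. If the read is only known to be accurate in the boundary layer, then under a regularity assumption, and for a positive remainder, the bound holds without that term on each finite interval once learning is slow enough.

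We also settle the original claim that the bound holds for all time with no drift term. As printed, the claim is true because its hypotheses contradict each other. When the continuity hypothesis responsible is restricted to bounded sets, the claim is false for every constant independent of the two errors.

## I. Introduction

An adaptive controller must keep working while the function it is learning changes. Neural network (NN) controllers [2], [3] do this by adjusting their weights, which takes time. An external working memory, of the kind used in Neural Turing Machines [4], offers a faster route. Muthirayan and Khargonekar [1] proposed adding the output of such a memory to the hidden layer of the NN. Later work treated strict feedback systems [5] and recurrent memories [6], proving boundedness and demonstrating better transients by simulation.

The quantitative case for the architecture is Theorem 1 of [1], which concerns an estimation problem. It asserts that, when the learning rate $\epsilon$ is small, the error $e_m$ of the estimator with memory satisfies

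$$
|e_m(t)|\le \frac{e^{bl,\max}}{1+\alpha}+O\big(\alpha(\bar\delta+\delta_m)\big) \tag{1}
$$

for all $t$. Here $e^{bl,\max}$ is the peak error of the estimator without memory when its weights are frozen, $\bar\delta$ bounds the approximation error, and $\delta_m$ bounds the read error. How much theory does the factor $1/(1+\alpha)$ need? And for how long does it last?

The proof in [1], the only one we know, has three parts. It identifies the initial weights through a theorem of Kůrková and Kainen [7]. It constructs a projection onto the sublevel sets of the error. It then invokes two claims from the two timescale theory of Teel, Moreau and Nešić [8]. The factor appears in its last lines, through a cancellation in the boundary layer.

We start from that cancellation and write it as a convex combination of two errors. In this form it applies to the actual solution and does not require the weights to be identified. No projection, averaged system or stability estimate is needed. The one fact we use about sigmoids is their linear independence, which goes back to Sussmann [9]. We include a short proof by the method of complex poles, due to [10], [11].

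Our results are as follows. The first two assume an irreducible network, exact initialization, and the read conditions of Assumption 1.

- If the read stays accurate along the solution, (1) holds for all $t$ and all $\epsilon$ after adding a multiple of the weight drift (Theorem 1(a)).
- If instead a regularity assumption holds and $\bar\delta+\delta_m>0$, then (1) holds on each finite interval for small $\epsilon$ (Theorem 1(b)).
- The hypotheses printed in [1] cannot all hold (Proposition 1). This proves the printed theorem for all $t$, but it also shows that the theorem applies to no system.
- Once the conflicting hypothesis is localized, (1) can fail from a time of order $(\bar\delta+\delta_m)/\epsilon$ onward, for any constant independent of $\bar\delta$ and $\delta_m$ (Proposition 2).

Thus we do not obtain, from consistent hypotheses, an all-time bound with a uniform constant and no condition on the drift. The last item shows that no such bound holds. The closed loop stability result of [1], its Theorem 2, is a separate statement that we do not treat.

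Section II describes the estimators. Section III states the bound. Section IV examines the all-time claim and gives examples. The proofs are in the Appendices.

## II. Memory Augmented Estimation Architecture

We use the model of [1]. The input $x$ stays in a compact set $\mathcal K\subset\mathbb R^n$, which we take to have nonempty interior. With $\tilde x=[x;1]$, the signal to be estimated is

$$
y=W^T\sigma(S_t^T\tilde x)+\delta_t,\qquad |\delta_t|\le\bar\delta .
$$

The first term is the *approximator* $f_{t,a}(x)$. It has $N$ hidden units and constant outer weights $W\in\mathbb R^N$.

*Estimator without memory:* The estimate is $\hat y=\hat W^T\sigma(\hat S^T\tilde x)$, and the error is $e=y-\hat y$.

*Estimator with memory:* For a gain $\alpha\in(0,1]$,

$$
\hat y_m=\hat W_m^T(\hat\sigma_m+\alpha M_r),\qquad \hat\sigma_m=\sigma(\hat S_m^T\tilde x),\qquad e_m=y-\hat y_m .
$$

The Memory Read $M_r=M_r(\mu,k_\mu,\hat S_m,\tilde x)$ is a linear combination of the columns of a memory matrix $\mu$, with coefficients that sum to one. The matrix $k_\mu$ holds the keys.

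The state $z=(x_s,x_f)$ has a slow part $x_s=(\hat W_m,\hat S_m,\tilde x)$ and a fast part $x_f=(\mu,k_\mu,S_t,\delta_t)$. They evolve by

$$
\dot x_s=\epsilon F_s(z,d_s),\qquad \dot x_f=F_f(z,\tilde d_f). \tag{2}
$$

The disturbances prescribe $\dot{\tilde x}=\epsilon d_s$ and $(\dot S_t,\dot\delta_t)=\tilde d_f$. The other components of $F_s$ and $F_f$ are the learning and write laws, which are arbitrary. The initial state is fixed, except that $x(0)$ may be any point of $\mathcal K$. Solutions are absolutely continuous, and our estimates apply to each solution for as long as it exists.

*Notation:* The sigmoid $\sigma(u)=1/(1+\exp(-u))$ acts entrywise, and $\sigma_t(x)=\sigma(S_t^T\tilde x)$. The norms $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$ are the Euclidean, $\ell^1$ and Frobenius norms, and $R=\max_{x\in\mathcal K}\|\tilde x\|$. We write the columns of $S_0$ as $[v_j;b_j]$. *Irreducible* has its standard meaning [9], of which we need only that every $v_j\ne0$ and that $[v_j;b_j]\ne\pm[v_l;b_l]$ for $j\ne l$. Statement numbers from [1] refer to the arXiv text, and A1, A3–A6 denote its Assumptions 1 and 3–6.

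## III. Effect of the Working Memory on Estimation

We first recall two notions from [1].

**Definition 1.** An estimator is *input-output equivalent* to the approximator at $t=0$ if its initial estimate equals $f_{0,a}(x)$ for every $x\in\mathcal K$.

**Definition 2.** The *boundary layer* of either estimator is its dynamics with $\epsilon=0$, so that the weights and the input are frozen. Its variables carry the superscript $bl$.

If the input is frozen at $x$, the boundary layer error of the estimator without memory is

$$
e^{bl}(t,x)=W^T\sigma_t(x)+\delta_t-\hat W(0)^T\sigma(\hat S(0)^T\tilde x).
$$

We let $e^{bl,\max}$ be the supremum of $|e^{bl}(t,x)|$ over $t\ge0$ and $x\in\mathcal K$.

The following lemma takes the place of the identifiability theorem. It is proved in Appendix A.

**Lemma 1.** *If the approximator is irreducible at $t=0$, there is a constant $\kappa$, depending only on $\mathcal K$ and $S_0$, such that*

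$$
\|a\|_1\le\kappa\max_{x\in\mathcal K}|a^T\sigma_0(x)|\qquad\text{for all }a\in\mathbb R^N .
$$

Our assumption on the memory consists of parts (ii) and (iv) of A1. We need the latter only at $t=0$.

**Assumption 1 (Memory).** *For every initial input $x\in\mathcal K$ and every disturbance:*

*(i) $\|M_r^{bl}(t)-\sigma_t(x)\|\le\delta_m$ for all $t\ge0$;*

*(ii) at $t=0$, if $\hat y_m=f_{0,a}(x)$ then $M_r=\hat\sigma_m$.*

In [1] the initial inputs to which (i) applies are not specified. We require all of them, just as Definition 1 does. This is what matches the hidden units of the estimator with those of the approximator. Lemma 3 of [1] matches them only up to a permutation, which the last step of that proof takes to be the identity.

The next assumption is used only in part (b) of the theorem. It keeps some of the conditions of A6, and imposes them only near the boundary layer solutions.

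**Assumption 2 (Regularity).** *The boundary layer solutions from $z(0)$ exist for all $t\ge 0$. There are $\eta,L,M>0$ such that the following hold, uniformly in the disturbances, on the set $\mathcal U$ of states within distance $\eta$ of these solutions:*

*(i) $|e_m|$ is a uniformly continuous function of $z$;*

*(ii) $\|F_s\|\le M$;*

*(iii) for each $\rho>0$ there is $r>0$ such that $\|x_s-x_s'\|\le r$ implies*

$$
\|F_f(z,\tilde d_f)-F_f(z',\tilde d_f)\|\le L\|x_f-x_f'\|+\rho .
$$

Define the weight drift

$$
D(t)=\max\big\{\|\hat W_m(t)-\hat W_m(0)\|,\ \|\hat S_m(t)-\hat S_m(0)\|_F\big\},
$$

and put

$$
w=(1+\alpha)\hat W_m(0),\qquad c=1+(1+\kappa)\|w\|,\qquad \Lambda=2\sqrt N+\delta_m+\tfrac14R\|w\| .
$$

The constant $c$ does not depend on $\bar\delta$, $\delta_m$, $\epsilon$, $t$, the disturbances or the update laws.

**Theorem 1.** *Suppose that at $t=0$ the approximator is irreducible and both estimators are input-output equivalent to it. Suppose Assumption 1 holds.*

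*(a) For every $\epsilon>0$, every solution of (2) along which $\|M_r(t)-\sigma_t(x(t))\|\le\delta_m$ satisfies*

$$
\Big|e_m(t)-\frac{e^{bl}(t,x(t))}{1+\alpha}\Big|\le c\,\alpha(\bar\delta+\delta_m)+\Lambda D(t)\qquad\text{for all }t\ge0 . \tag{3}
$$

*(b) If Assumption 2 holds and $\bar\delta+\delta_m>0$, then for each $T>0$ there is $\epsilon^*>0$ such that, for all $\epsilon\in(0,\epsilon^*]$ and all disturbances,*

$$
|e_m(t)|\le\frac{|e^{bl}(t,x(0))|}{1+\alpha}+(c+1)\,\alpha(\bar\delta+\delta_m)\qquad\text{for all }t\in[0,T].
$$

The proof is in Appendix B. The two parts correspond to the two ways of reading A1(ii). If it covers boundary layers restarted from any state the solution visits, then evaluating it at the restart instant gives the hypothesis of (a). If it covers only boundary layers started at time zero, then (b) applies. Part (b) compares the two errors at the same time and initial input, so it also gives (1) on $[0,T]$ for any narrower definition of $e^{bl,\max}$.

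Bounding $D(t)$ in (3) gives the following at once.

**Corollary 1.** *Assume the hypotheses of Theorem 1(a) and $\bar\delta+\delta_m>0$.*

*(i) If $\|F_s\|\le M$ along the solution, then (1) holds with constant $c+1$ for $0\le t\le\alpha(\bar\delta+\delta_m)/(\epsilon\Lambda M)$.*

*(ii) If $D(t)\le\bar D$ for all $t$, then (1) holds for all $t$ with constant $c+\Lambda\bar D/(\alpha(\bar\delta+\delta_m))$.*

The definition of $O(\cdot)$ in [1] asks only that some constant exist. In that sense, (ii) gives (1) for all time whenever the weights are uniformly bounded. However, the bound shows a benefit from memory only if the constant stays bounded as $\bar\delta$ and $\delta_m$ become small, and this is how it is used in [1]. Part (ii) gives such a constant when $\bar D$ is of order $\alpha(\bar\delta+\delta_m)$.

## IV. Discussion and Examples

### A. The Theorem as Printed

The following observation is proved in Appendix C.

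**Proposition 1.** *No estimator with memory satisfies all of A1, A4, A5 and A6. Consequently Theorem 1 of [1], as printed, holds vacuously.*

The conflict is simple. The error does not see memory contents orthogonal to $\hat W_m$, so its sublevel sets are unbounded in $\mu$. The product $\hat W_m^TM_r$ is not uniformly continuous near such a set, although A6(b) requires the error to be. For this reason we proved Theorem 1 from hypotheses that can be met, as the next two examples show.

### B. An Example with a Lasting Gain

Take $\mathcal K=[-1,1]$, $N=2$, $W=[1;1]$, $\sigma_0(x)=[\sigma(x);\sigma(2x)]$ and $\delta_t=0$. Let

$$
\mu^*=\begin{bmatrix}2&0&0\\0&2&0\end{bmatrix},\qquad
M_r=\mu\begin{bmatrix}\sigma(x)/2\\ \sigma(2x)/2\\ 1-\sigma(x)/2-\sigma(2x)/2\end{bmatrix}.
$$

Start from $\mu=\mu^*$, $\hat S_m=\hat S=S_0$, $\hat W_m=W/(1+\alpha)$ and $\hat W=W$. Then $M_r=\sigma_0(x)$ initially, and both estimators are equivalent to the approximator.

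Freeze the weights and the input, and let the bias of the first unit of the approximator vary at a rate of at most one. Let the write law add a scalar $\xi$ to each entry of the first row of $\mu^*$, where

$$
\dot\xi=g\,\big(y-f_{0,a}(x)-\xi\big),\qquad \xi(0)=0,\qquad g>0 .
$$

This law can be implemented because $y=e_m+\hat y_m$. The signal $y-f_{0,a}(x)$ is the change in the output of the first unit, and its rate is at most $1/4$. The read error is therefore at most $1/(4g)$. Since $D=0$, (3) gives $e_m=e^{bl}/(1+\alpha)+O(1/g)$ for all time, while $e^{bl}$ can be of order one.

### C. The Drift Term Cannot Be Removed

Keep the network, the read and the initial state of the previous example. Set all disturbances to zero, take $x(0)=0$, and use the laws

$$
\dot{\hat W}_m=-\epsilon\hat W_m,\qquad \dot{\hat S}_m=\epsilon(S_0-\hat S_m),\qquad \dot\mu=\mu^*-\mu,\qquad \dot k_\mu=0. \tag{4}
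$$

The first law is the leakage term of robust adaptive control [13].

**Proposition 2.** *For any $\bar\delta,\delta_m\in(0,1]$, this system satisfies the hypotheses of Theorem 1 of [1], with A6(b) restricted to bounded sets. For every $\epsilon>0$ it has $e^{bl,\max}=0$ and*

$$
e_m(t)=1-\exp(-\epsilon t).
$$

*Hence, for any $C>0$ with $C\alpha(\bar\delta+\delta_m)<1/2$, the bound (1) with constant $C$ fails at every $t\ge2C\alpha(\bar\delta+\delta_m)/\epsilon$.*

The proof is in Appendix D. The system does not depend on $\bar\delta$ or $\delta_m$, so these can be chosen after $C$. It also satisfies Assumptions 1 and 2 and has an exact read. Thus the interval in Corollary 1(i) has the best possible order. Adding the gradient term $\epsilon e_m\hat\sigma_m$ to the first law does not help: then $\dot e_m=\epsilon\,(1-(3+\alpha)e_m/2)$, and $e_m\to2/(3+\alpha)$.

The example locates the step of [1] that does not survive the repair. There, a comparison with the boundary layer on $[0,T]$ is repeated in order to reach all times. Each repetition restarts the boundary layer at the current weights, whereas the final calculation uses the weights at time zero.

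## V. Conclusion

The factor $1/(1+\alpha)$ comes from an identity. With its weights at their initial values, the estimator with memory has an error that is a convex combination of the error without memory and the error of an estimate built from the read alone. The second error is small when the read is accurate. The gain lasts while the read stays accurate and the weights stay near their initial values. Slow learning guarantees the latter for a long time, but not for all time.

## Appendix A: Proof of Lemma 1

All norms on $\mathbb R^N$ are equivalent, so it suffices to show that $a^T\sigma_0$ vanishes on $\mathcal K$ only if $a=0$. Suppose it vanishes with $a\ne0$, and discard the indices with $a_j=0$. Choose $l$ with $\|v_l\|$ largest and an interior point $p$ of $\mathcal K$. Put $\lambda_j=v_j^Tv_l$ and $q_j=v_j^Tp+b_j$. The function

$$
\phi(s)=a^T\sigma_0(p+sv_l)=\sum_ja_j\,\sigma(\lambda_js+q_j)
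$$

is meromorphic on $\mathbb C$ and vanishes for small real $s$. Hence it vanishes identically.

The poles of $\sigma$ are the odd multiples of $\mathrm i\pi$, so term $l$ has a pole at $s^*=(\mathrm i\pi-q_l)/\lambda_l$. Suppose term $j$ also has a pole there. The imaginary part of $\lambda_js^*+q_j$ shows that $\lambda_j/\lambda_l$ is an odd integer. Since $|\lambda_j|\le\|v_j\|\|v_l\|\le\lambda_l$, this forces $v_j=\nu v_l$ with $\nu=\pm1$. The real part then gives $b_j=\nu b_l$, so $j=l$ by irreducibility. Thus $\phi$ has a pole at $s^*$, a contradiction. ∎

## Appendix B: Proof of Theorem 1

*The initial weights.* Let $h(x)=\sigma(\hat S_m(0)^T\tilde x)$. By equivalence and Assumption 1(ii), the initial read at input $x$ is $h(x)$. Equivalence and Assumption 1(i) at $t=0$ then give

$$
w^Th(x)=W^T\sigma_0(x),\qquad \|h(x)-\sigma_0(x)\|\le\delta_m\qquad\text{for all }x\in\mathcal K. \tag{5}
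$$

Hence $(W-w)^T\sigma_0(x)=w^T(h(x)-\sigma_0(x))$ has absolute value at most $\|w\|\delta_m$. By Lemma 1,

$$
\|W-w\|_1\le\kappa\|w\|\delta_m. \tag{6}
$$

*The identity.* Fix $t\ge0$, $x\in\mathcal K$ and a vector $m$ with $\|m-\sigma_t(x)\|\le\delta_m$. Write $y=W^T\sigma_t(x)+\delta_t$, and let

$$
E(t,x,m)=y-\hat W_m(0)^T\big(h(x)+\alpha m\big)
$$

be the error with the initial weights and read $m$. Then

$$
(1+\alpha)E(t,x,m)=\big(y-w^Th(x)\big)+\alpha\big(y-w^Tm\big).
$$

The first bracket is $e^{bl}(t,x)$, by (5) and the equivalence of the estimator without memory. The second is

$$
\delta_t+(W-w)^T\sigma_t(x)+w^T\big(\sigma_t(x)-m\big).
$$

The entries of $\sigma_t(x)$ lie in $(0,1)$, so by (6) this has absolute value at most $\bar\delta+(\kappa+1)\|w\|\delta_m$. Therefore

$$
\Big|E(t,x,m)-\frac{e^{bl}(t,x)}{1+\alpha}\Big|\le c\,\alpha(\bar\delta+\delta_m). \tag{7}
$$

*Part (a).* Along the solution,

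$$
E(t,x(t),M_r)-e_m(t)=\big(\hat W_m(t)-\hat W_m(0)\big)^T(\hat\sigma_m+\alpha M_r)+\hat W_m(0)^T\big(\hat\sigma_m-h(x(t))\big).
$$

We have $\|\hat\sigma_m+\alpha M_r\|\le2\sqrt N+\delta_m$. Since $\sigma$ is $\frac14$-Lipschitz, we also have $\|\hat\sigma_m-h(x(t))\|\le\frac14RD(t)$. The right side is thus at most $\Lambda D(t)$ in absolute value, and (7) gives (3).

*Part (b).* In the boundary layer, $e_m^{bl}(t)=E(t,x(0),M_r^{bl}(t))$, and (7) applies by Assumption 1(i). It remains to show that

$$
|e_m(t)|\le|e_m^{bl}(t)|+\alpha(\bar\delta+\delta_m)\qquad\text{on }[0,T].
$$

This is the usual continuous dependence argument [12, Ch. 3]. Choose $\theta\in(0,\eta)$ so that $|e_m|$ differs by at most $\alpha(\bar\delta+\delta_m)$ between points of $\mathcal U$ at distance at most $\theta$. Let $\rho=\theta\exp(-LT)/(3T)$, take $r$ from Assumption 2(iii), and set

$$
\epsilon^*=\frac{\min\{r,\theta/3\}}{MT}.
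$$

Let $\epsilon\le\epsilon^*$, and suppose $\|z-z^{bl}\|\le\theta$ on $[0,\tau]$ for some $\tau\le T$. On this interval both solutions lie in $\mathcal U$. Hence $\|x_s-x_s^{bl}\|\le\epsilon MT\le\min\{r,\theta/3\}$, and

$$
\|x_f(t)-x_f^{bl}(t)\|\le\rho T+L\int_0^t\|x_f(s)-x_f^{bl}(s)\|\,ds .
$$

By Gronwall's inequality the left side is at most $\rho T\exp(LT)=\theta/3$. Thus $\|z-z^{bl}\|\le2\theta/3$ on $[0,\tau]$. By continuity, the distance never reaches $\theta$ on $[0,T]$. The choice of $\theta$ completes the proof. ∎

## Appendix C: Proof of Proposition 1

We recall the relevant conditions of [1]. A1 includes $N\ge2$ and the requirement that the read coefficients sum to one. A6 defines a set $\mathcal X_s$ of slow states and a sublevel set

$$
\mathcal Z_f=\big\{z:\ |e_m(z)|\le\max\{\beta_f(c_{f,o},0),c_{f,i}\}\big\}.
$$

The estimates A4(i) and A4(iii) at $t=0$, together with the bounds in A5, give $z(0)\in\mathcal Z_f$ and $x_s(0)\in\mathcal X_s$. A6(b) requires $|e_m|$ to be uniformly continuous on a set $\mathcal U_f(\eta)$. That set contains the ball of radius $\eta$ about every point of $\mathcal Z_f$ whose slow part lies in $\mathcal X_s$.

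Let $m$ be the read at $z(0)$. Since $N\ge2$, there is a unit vector $u$ orthogonal to $\hat W_m(0)$. Obtain $z_j$ from $z(0)$ by replacing every column of $\mu$ with $m+ju$. The read at $z_j$ is $m+ju$, so $e_m(z_j)=e_m(z(0))$. Hence $z_j\in\mathcal Z_f$, and its slow part is $x_s(0)$.

Obtain $z_j'$ from $z_j$ by adding $u/\sqrt j$ to $\hat W_m$. This leaves the read unchanged, so

$$
e_m(z_j')=e_m(z(0))-\frac{u^T(\hat\sigma_m+\alpha m)}{\sqrt j}-\alpha\sqrt j .
$$

For large $j$ both points lie in $\mathcal U_f(\eta)$. Their distance tends to zero, while $|e_m(z_j')|-|e_m(z_j)|\to\infty$. This contradicts A6(b). ∎

## Appendix D: Proof of Proposition 2

For any initial input, the solution of (4) has $\hat S_m=S_0$ and $\mu=\mu^*$ at all times. The same holds for every boundary layer started on this solution. Thus $M_r=\hat\sigma_m=\sigma_t(x)$ throughout. The read coefficients are Lipschitz functions of $x$ alone, so A1 holds. The approximator is constant in time, so $e^{bl}\equiv0$.

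At $x=0$ we have $y=1$ and $\hat y_m=\exp(-\epsilon t)$, which gives the formula for $e_m$. The last assertion follows from $1-\exp(-2a)\ge2a-2a^2>a$ for $0<a<1/2$.

We now check A3–A6 in the notation of [1]. All sets are taken within the state space of the model, where $x\in\mathcal K$ and $|\delta_t|\le\bar\delta$. Let $\mathcal R_s$ be the whole slow state space, and choose

$$
\omega_{s,o}=\big\|[\hat W_m;\mathrm{vec}(\hat S_m-S_0)]\big\|,\qquad \omega_{s,i}=\omega_{av,i}=0,\qquad \omega_{f,i}=24,
$$

$$
\beta_s(r,t)=r\exp(-t),\qquad \beta_f(r,t)=2r\exp(-t),
$$

$$
\mathcal K_s=\{\omega_{s,o}\le2\},\qquad \mathcal K_f=\{|e_m|\le25,\ \omega_{s,o}\le3\}.
$$

*A3 (disturbances).* This holds because the disturbances are zero.

*A4 (boundary layer and average).* The error is affine in $\mu$. Along any boundary layer solution it therefore equals $\exp(-t)\,e_m(0)+(1-\exp(-t))\,e_\infty$, where $e_\infty$ is the error with $\mu=\mu^*$. On $\mathcal K_f$ we have $|y|\le3$ and $\|\hat W_m\|\le3$, so $|e_\infty|\le3+6\sqrt2<12$. Hence

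$$
|e_m^{bl}(t)|\le\max\{\beta_f(|e_m(0)|,t),\,24\}.
$$

The slow dynamics do not involve $x_f$, so they are their own average. Along them, $\omega_{s,o}(x_s(t))=\beta_s(\omega_{s,o}(x_s(0)),\epsilon t)$.

*A5 (initial sets).* Initially $e_m=0$ and $\omega_{s,o}=\sqrt2/(1+\alpha)<2$. The required suprema are finite, and both inclusions hold with margin $1$.

*A6 (continuity).* Take $\eta=1$. Part (a) holds by the choice of $\mathcal R_s$. Both vector fields are affine, and the slow one has norm at most $3\epsilon$ on $\mathcal U_f(1)$, which gives part (c). Finally, $e_m$ is continuous, so part (b) holds on every bounded set. ∎
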